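# Subdata Selection with Fewer Responses than Covariates for Hierarchical Linear Model Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract** Subdata methods for linear model selection keep more observations than covariates, and their consistency theory lets the subdata size diverge. We ask how few responses are needed. Consider a normal linear model with a fixed number $p$ of covariates and a growing pool of $n$ i.i.d. covariate vectors. If the candidate models are the down-sets of a partial order and the covariate support contains an orthant, the smallest subdata size that allows consistent selection is the width of the order. In particular, one response suffices for nested models. For nested models with bounded coefficients, we also find the exact order of the weakest signal detectable from $r\le p$ rows chosen without the responses. It is $(\log n)^{-r/(2p)}$ for normal covariates. For multivariate $t_\nu$ covariates it is an explicit power of $n$ times an explicit power of $\log n$, with a change of regime at $r=2\nu+1$ when $r<p$.

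**Keywords** Discrimination design · Heavy tails · Leverage scores · Measurement constraints · Minimax rate · Selection consistency

**Mathematics Subject Classification (2010)** 62K05 · 62J05

## 1 Introduction

When covariates are plentiful and responses are expensive, one must decide which responses to measure. Wang et al. (2019) showed that, for suitable unbounded covariates, subdata of fixed size can estimate all slopes consistently as the full data grow. Yang et al. (2026) compute nearly optimal subdata for several estimation criteria. For model selection, Yu and Wang (2022) proposed keeping the $r$ rows with the largest leverage scores, subject to a bound on a condition number. They proved that BIC on these rows is consistent, and Chasiotis and Karlis (2023) studied the same algorithm for estimation.

The algorithm of Yu and Wang takes $r>p$, and their consistency theorem requires $r\to\infty$. Estimating the widest model does need at least $p$ rows. Naming the true model, however, does not require estimating its coefficients. This suggests two questions that we have not seen raised. What is the smallest subdata size that permits consistent selection? How weak a signal can be detected when the subdata have fewer rows than the widest model has parameters?

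We answer the first question for hierarchical candidate sets, under a support condition met by all six covariate distributions in the simulations of Yu and Wang. The answer is the width of the hierarchy, even if rows may be chosen sequentially. For centered elliptical covariates with a density, every rule based only on the hat matrix needs at least $p$ rows.

Our main result answers the second question for nested models, bounded coefficients, and rules that do not use the responses. For normal and multivariate $t$ covariates, we give upper and lower bounds of the same order for every $r\le p$. The $t$ case is the harder one. Useful rows must be both long and nearly degenerate in a particular way, and the rate depends on how often such a configuration occurs in the pool.

Several ideas come from other areas. Identifying sparse effects with few runs goes back at least to the search designs of Srivastava (1975), and Jin et al. (2011) relate support recovery to multiple-access communication. Placing unknowns on widely separated scales is the principle of tropical group testing (Wang et al., 2023). The uniform channel decomposition of Jiang et al. (2005) splits a regularized determinant into equal successive factors, which is the balance behind our rate for normal covariates. These works do not select rows from a random pool. For heavy-tailed pools, our construction uses unequal factors when $2\nu+1<r<p$. The proof works with interlacing eigenvalue arrays, or Gelfand–Tsetlin patterns, which are familiar in random matrix theory (Baryshnikov, 2001).

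Section 2 sets up the problem. Section 3 gives a design criterion and an algorithm. Section 4 states the minimal size and the detection limits, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Let
$$y_i=\beta_{\rm int}+x_i^{\rm T}\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The $x_i\in\mathbb R^p$ are i.i.d. and form the rows of $X$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of $X$. The parameters $\beta_{\rm int}$, $\beta$ and $\sigma>0$ are unknown. We do not center the responses, since that would require measuring all of them. Both $p$ and $r$ are fixed as $n\to\infty$.

Fix a partial order $\preceq$ on $\{1,\dots,p\}$. The candidate set $\mathcal M$ consists of all down-sets, that is, all $S$ such that $j\in S$ and $l\preceq j$ imply $l\in S$. It includes the empty, intercept-only model. The usual order gives the nested models, the trivial order gives all subsets, and other orders express effect heredity. The *width* $w$ is the largest number of pairwise incomparable indices. By the theorem of Dilworth (1950), the indices can be partitioned into $w$ chains.

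The true model $S(\beta)$ is the smallest candidate containing the support of $\beta$. For $0<b\le1$, let
$$\mathcal B(b)=\{\beta:\ \|\beta\|_\infty\le1,\ |\beta_j|\ge b\text{ for every maximal element }j\text{ of }S(\beta)\}.$$
For nested models, $b$ is a lower bound on the size of the last nonzero coefficient.

A *rule of size $r$* chooses a set $\Gamma$ of at most $r$ rows, using $X$ and possibly randomization. A *sequential rule* may also use the responses already measured. The subdata are $(X^*,Y^*)$, with $X^*=X_\Gamma$. A *selector* $\hat S$ is a function of $X$, the randomization and the measured responses. It is *consistent* if $P\{\hat S=S(\beta)\}\to1$ for every $(\beta_{\rm int},\beta,\sigma)$.

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Positive constants $c$ and $K$ may change from line to line.

## 3 Motivation and Methodology

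Suppose that the models are nested and that the pool contains a row close to $(M,M^2,\dots,M^p)$ with $M$ large. If $\beta_k$ is the last nonzero coefficient, the response at this row is of order $M^k$. That single response reveals $k$. We now measure this ability for general subdata.

Let $A$ be a matrix with columns $a_1,\dots,a_p$, and let $A_S$ contain the columns in $S$. Define
$$D_S(A)=\det(I+A_S^{\rm T}A_S),\qquad \|v\|_S^2=v^{\rm T}(I+A_SA_S^{\rm T})^{-1}v=\min_\alpha\{\|v-A_S\alpha\|^2+\|\alpha\|^2\},$$
with $D_\emptyset=1$. Here $D_S$ is the Bayesian D-criterion in Theorem 1 of Yu and Wang (2022), with unit variance ratio. Discrimination turns out to depend on ratios of this criterion between neighboring candidates.

Let $F_j=\{l:l\not\succeq j\}$, the largest candidate that omits $j$. Put
$$\rho_j(A)=\left\{\frac{D_{F_j\cup\{j\}}(A)}{D_{F_j}(A)}\right\}^{1/2},\qquad \Delta(A)=\min_j\rho_j(A).$$
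The matrix determinant lemma gives
$$\rho_j^2=1+\|a_j\|_{F_j}^2=\min\{\|Av\|^2+\|v\|^2:\ v_j=1,\ v_l=0\text{ for }l\succ j\}. \tag{2}$$
In particular, adding rows cannot decrease $\Delta$.

BIC is unavailable when large models interpolate the subdata. Taking $A=X^*$, we use instead
$$\hat S_\lambda=\arg\min_{S\in\mathcal M}\{\|Y^*\|_S^2+\lambda\,\#(S)\}. \tag{3}$$

**Theorem 1** *Consider any non-sequential rule of size $r$, and let $0<b_n\le1$.*

1. *A consistent selector exists if and only if $\Delta(X^*)\to\infty$ in probability. In that case (3) with $\lambda=2\log\Delta(X^*)$ is consistent.*
2. *If $b_n\Delta(X^*)\to\infty$ in probability, then (3) with $\lambda=b_n\Delta(X^*)$ satisfies $\sup_{\beta\in\mathcal B(b_n)}P\{\hat S_\lambda\ne S(\beta)\}\to0$.*
3. *If $b_n\Delta(X^*)\to0$ in probability, then every selector satisfies $\liminf_n\sup_{\beta\in\mathcal B(b_n)}P\{\hat S\ne S(\beta)\}\ge1/(2p)$.*

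*Parts 2 and 3 hold for each fixed $(\beta_{\rm int},\sigma)$.*

To make $\Delta$ large with few rows, we assign one row to each chain $C$. Define the score of $x\in\mathbb R^p$ by
$$h_C(x)=\min_{j\in C}\frac{x(j)^2}{1+\sum_{l\in F_j}x(l)^2},$$
where $x(j)$ is the $j$th coordinate of $x$.

> **Algorithm 1: Chain Score Selection**
>
> **Input:** The matrix $X$ and a partition of the indices into chains $C_1,\dots,C_w$.
>
> For each chain $C_a$, find a row that maximizes $h_{C_a}(x_i)$ and add its index to $\Gamma$.
>
> **Output:** The set $\Gamma$, which has at most $w$ elements.

The algorithm makes one pass through $X$ and takes $O(np^2)$ operations.

## 4 Selection Consistency and Detection Limits

**Theorem 2** *For any covariate distribution, no rule of size $r<w$, sequential or not, admits a consistent selector. If each $h_{C_a}$ is unbounded on the covariate support, then Algorithm 1 followed by (3) with $\lambda=2\log\Delta(X^*)$ is consistent. This condition holds whenever the support contains a translate of $[0,\infty)^p$.*

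The saving from $p$ to $w$ depends on knowing which column is which. Leverage scores discard that information. Call a rule *invariant* if the conditional law of $\Gamma$ is the same at $X$ and at $XM$ for every nonsingular $M$. Uniform sampling, leverage sampling and selection of the largest leverage scores are invariant, as is every rule that uses $X$ only through its hat matrix.

**Theorem 3** *Let $x_i=\Sigma^{1/2}z_i$, where $\Sigma$ is positive definite and $z_i$ has a spherically symmetric density. For any partial order, no invariant non-sequential rule of size $r<p$ admits a consistent selector.*

We now turn to weak signals. We consider two conditions on the covariate density $f$, each required for all $x$.

- **(N)** $c\exp(-K\|x\|^2)\le f(x)\le K\exp(-c\|x\|^2)$.
- **(T)** $f(x)\asymp(1+\|x\|)^{-p-\nu}$ for some $\nu>0$.

Condition (N) covers nonsingular normal distributions and their finite mixtures. Condition (T) covers every nonsingular multivariate $t_\nu$ distribution.

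Under (T), put $q=p-r$, and let $s$ be the largest integer in $\{1,\dots,r\}$ with $s(s-1)\le2\nu r$. Define
$$\gamma=(q+s)\left(\frac{\nu r}{s}+\frac q2\right),\qquad d=(s-1)(q-1)+\mathbb 1\{s(s-1)=2\nu r\}, \tag{4}$$
except that $d=0$ when $q=0$.

**Theorem 4** *Let the candidates be $\emptyset,\{1\},\dots,\{1,\dots,p\}$, and let $1\le r\le p$. Assume (N) or (T), and set*
$$t_n=\begin{cases}(\log n)^{r/(2p)}&\text{under (N)},\\[2pt] \{n^r(\log n)^d\}^{1/\gamma}&\text{under (T)}.\end{cases}$$
*Then $\Delta_n=\max_{\#(\Gamma)=r}\Delta(X_\Gamma)$ satisfies $\Delta_n/t_n=O_P(1)$ and $t_n/\Delta_n=O_P(1)$. Consequently, for $0<b_n\le1$ and fixed $(\beta_{\rm int},\sigma)$:*

1. *If $b_nt_n\to\infty$, the maximizing subdata and (3) with $\lambda=b_n\Delta_n$ select the true model with probability tending to one, uniformly over $\mathcal B(b_n)$.*
2. *If $b_nt_n\to0$, every non-sequential rule of size $r$ and every selector have worst-case error at least $1/(2p)-o(1)$ over $\mathcal B(b_n)$.*

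Thus the weakest detectable signal has order $1/t_n$. At $r=p$, this is the reciprocal of the length of the longest rows in the pool. The theorem gives the cost of each further response that is given up, down to $r=1$.

*Remark 1* Suppose that (T) holds and $r<p$. If $r\le2\nu+1$, then $s=r$, and the power of $n$ in $t_n$ is
$$\frac{2r}{p(2\nu+p-r)}.$$
If $r>2\nu+1$, the power is strictly larger than this expression. In that regime the subdata constructed in the proof make the first $r-s$ ratios $\rho_j$ much larger than $\Delta$. This needs longer rows, but it imposes fewer constraints on their directions.

## 5 Examples

The following are consequences of the theorems. No simulation is involved.

### 5.1 Minimal sizes

Suppose that the covariates have full support and form $v$ groups, each entered in a fixed order. Then $w=v$, so one response per group is necessary and sufficient, however long the groups are. For all-subset selection, the minimal size is $p$.

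Next take $v\ge3$ factors with full support on $\mathbb R^v$, together with their pairwise products, under strong heredity. Use the chains $\{z_a,z_az_{a+1}\}$, with indices modulo $v$, and put each remaining product in its own chain. The first kind of score diverges along $z_a=M^2$, $z_{a+1}=M$, and the second along $z_a=z_b=M$, with the other factors zero. The products are pairwise incomparable, so the minimal size is $\binom v2$. The main effects cost no additional responses.

### 5.2 Detection limits

The simulations of Yu and Wang (2022) use $p=7$, with normal and $t_3$ covariates among their cases. For nested candidates, Theorem 4 gives the exponents in Table 1.

**Table 1** Exponents in $t_n$ for $p=7$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Normal: power of $\log n$ | 1/14 | 1/7 | 3/14 | 2/7 | 5/14 | 3/7 | 1/2 |
| $t_3$: power of $n$ | 1/42 | 4/77 | 3/35 | 8/63 | 5/28 | 12/49 | 1/3 |
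| $t_3$: power of $\log n$ | 0 | 8/77 | 6/35 | 4/21 | 1/7 | 0 | 0 |

For the second regime of Remark 1, take $\nu=1$, $p=9$ and $r=6$. Then $s=4$, $\gamma=21$ and $d=7$, so $t_n=n^{2/7}(\log n)^{1/3}$.

## 6 Conclusion and remarks

Under the support condition of Theorem 2, the number of responses needed to identify a hierarchical model is the width of the hierarchy, which can be far below the number of parameters. For nested models under (N) or (T), Theorem 4 gives the exact trade-off between the number of responses and the signal strength. The rates are slow when $r$ is much smaller than $p$, so very small subdata are useful only with strong signals or very large pools.

Some questions remain open. Algorithm 1 maximizes $\Delta$ for nested models when $r=1$, but for larger $r$ Theorem 4 uses a search over $\binom nr$ subsets. We have not determined the detection limits for general partial orders or for sequential rules. Finally, the method relies on the linear model holding at extreme rows, and we make no claim under misspecification.

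## Appendix

### A Technical details

For $S\in\mathcal M$, let $P_S$ be the law of the observed data when $\beta_{\rm int}=0$, $\sigma=1$, $\beta_S\sim N(0,I)$, and the other coefficients vanish.

**Lemma 1** *Suppose that a possibly sequential rule admits a consistent selector. If $j$ is maximal in $S\in\mathcal M$, then $v_j=\{(I+X_S^{*\rm T}X_S^*)^{-1}\}_{jj}\to0$ in $P_S$-probability.*

*Proof.* The choice of rows depends only on observed quantities. Hence the likelihood is proportional to $\exp(-\|Y^*-X^*\beta\|^2/2)$. Under $P_S$, the posterior of $\beta_j$ is therefore $N(m_j,v_j)$, with $v_j\le1$ and $Em_j^2\le E\beta_j^2=1$.

The set $S'=S\setminus\{j\}$ is a candidate. By Bayes' formula, $dP_{S'}/dP_S$ is the posterior density of $\beta_j$ at zero divided by its prior density at zero. This is the Savage–Dickey ratio (Dickey, 1971), and here it equals $v_j^{-1/2}\exp\{-m_j^2/(2v_j)\}$. For any $\epsilon,M>0$, it follows that
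$$P_S(v_j\ge\epsilon)\le P_S(\hat S\ne S)+M^{-2}+e^{M^2/(2\epsilon)}P_{S'}(\hat S=S).$$
Both probabilities on the right tend to zero by consistency and dominated convergence. Now let $M\to\infty$. □

*Proof of Theorem 1.* Put $T=S(\beta)$ and $W^2=\|\beta_{\rm int}\mathbf 1+\varepsilon^*\|^2+\|\beta\|^2$. Then $\|Y^*\|_T\le W$, so $T$ beats every strictly larger candidate in (3) when $\lambda>W^2$.

A candidate $S\not\supseteq T$ omits some maximal element $j$ of $T$, and $\beta_j\ne0$. Both $S$ and $T\setminus\{j\}$ lie in $F_j$. By (2) and the triangle inequality,
$$\|Y^*\|_S\ge\|Y^*\|_{F_j}\ge|\beta_j|\,\|a_j\|_{F_j}-W\ge|\beta_j|(\Delta-1)-W.$$
Thus $T$ beats $S$ when $|\beta_j|(\Delta-1)>W+(W^2+p\lambda)^{1/2}$. Since $W=O_P(1)$ uniformly over bounded sets of $\beta$, this proves part 2 and the sufficiency in part 1.

For necessity, apply Lemma 1 with $S=F_j\cup\{j\}$, for which $v_j=\rho_j^{-2}$. The law of $X^*$ does not depend on $\beta$, so every $\rho_j\to\infty$ in probability.

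For part 3, note that $b_n\to0$ because $\Delta\ge1$. Fix $j$. Draw $\beta_{F_j}$ from a smooth density supported in $[1/2,1]^{F_j}$, set $\beta_l=0$ for $l\succ j$, and compare $\beta_j=0$ with $\beta_j=b_n$. For large $n$, both priors lie in $\mathcal B(b_n)$, and their true models differ.

Condition on $X$ and the randomization. By (2), we can write $a_j=X^*_{F_j}\alpha+\xi$ with $\|\alpha\|^2+\|\xi\|^2\le\rho_j^2$. Changing $\beta_j$ to $b_n$ has the same effect on $Y^*$ as translating $(\beta_{F_j},\varepsilon^*)$ by $b_n(\alpha,\xi)$. That vector has a density with integrable gradient. The two conditional laws of $Y^*$ are therefore within $Kb_n\rho_j$ in total variation, and the two conditional error probabilities sum to at least $(1-Kb_n\rho_j)_+$. Summing over $j$ gives
$$2p\sup_{\beta\in\mathcal B(b_n)}P\{\hat S\ne S(\beta)\}\ge E\{1-Kb_n\Delta(X^*)\}_+\to1.\qquad\square$$

*Proof of Theorem 2.* Let $J$ be a set of $w$ pairwise incomparable indices, and let $S$ be the down-set it generates. Every $j\in J$ is maximal in $S$. The matrix $I-(I+X_S^{*\rm T}X_S^*)^{-1}$ has rank at most $r$ and eigenvalues in $[0,1]$. Hence $\sum_{j\in J}(1-v_j)\le r$. If a consistent selector exists, Lemma 1 gives $w\le r$.

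For a single row $x$, (2) gives $\min_{j\in C}\rho_j^2=1+h_C(x)$. Algorithm 1 therefore satisfies
$$\Delta(X^*)^2\ge1+\min_a\max_{i\le n}h_{C_a}(x_i).$$
Each score is continuous and unbounded on the support, so the right side diverges almost surely. Theorem 1 gives consistency.

Finally, suppose that the support contains $x_0+[0,\infty)^p$, and let $C=\{j_1\prec j_2\prec\cdots\}$. Add $M^k$ to coordinate $j_k$ of $x_0$ for each $k$. Since $F_{j_k}\cap C=\{j_1,\dots,j_{k-1}\}$, the resulting point has score of order $M^2$ as $M\to\infty$. □

*Proof of Theorem 3.* Write $X=Z\Sigma^{1/2}$. By invariance, $(ZO,\Gamma)$ has the same law as $(Z,\Gamma)$ for every orthogonal $O$. The kernel of $Z_\Gamma$ is nontrivial because $r<p$. A uniformly chosen unit vector $u$ in this kernel is therefore unconditionally uniform on the sphere.

Put $v=\Sigma^{-1/2}u$, so that $X^*v=0$. For an index $j$ that is maximal in the partial order, (2) gives $\Delta(X^*)\le\|v\|/|v_j|$. This bound is almost surely finite, and its law does not depend on $n$. Part 1 of Theorem 1 completes the proof. □

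From here on the models are nested. Write $A_{[k]}$ for the first $k$ columns of $A$. Then
$$\rho_k^2=\det(I+A_{[k]}A_{[k]}^{\rm T})\big/\det(I+A_{[k-1]}A_{[k-1]}^{\rm T}).$$
Theorem 4 rests on three lemmas. The first solves a linear program whose value is $\gamma$ and whose optimal face has dimension $d$. The second uses this program to bound the probability that $r$ random rows have large $\Delta$. The third constructs sets of matrices that attain the bound.

For an array $g=(g_{ik})$ with $1\le i\le r$ and $0\le k\le p$, put $G_k=\sum_ig_{ik}$. Let $\mathcal P$ be the polyhedron defined, for $1\le k\le p$, by
$$0\le g_{ik}\le g_{i,k-1},\qquad g_{i,k-1}\le g_{i+1,k}\quad(i<r),\qquad G_{k-1}-G_k\ge1. \tag{A.1}$$
Define
$$\Psi(g)=\nu G_0+\sum_{k=1}^pG_k-\sum_{i=1}^r(r-i)g_{i0}.$$

For any integer $1\le s\le r$, put $m=r-s$, $q=p-r$ and $L=1+q/s$, and define
$$g^{(s)}_{ik}=\begin{cases}L,&k<i,\\ (q+2i-k-m-1)/s,&i>m\text{ and }i\le k<i+q,\\ 0,&\text{otherwise}.\end{cases} \tag{A.2}$$
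Call the positions in the middle line the *band*. Its entries lie strictly between $0$ and $L$. Within the band, they decrease by $1/s$ from $(i,k-1)$ to $(i,k)$ and increase by $1/s$ from $(i,k-1)$ to $(i+1,k)$.

The band entries in column $m+j$ form an arithmetic progression. Its sum is $qj/s$ for $0\le j\le s$, and $q+s-j$ for $s\le j\le q+s$. Adding the entries equal to $L$ gives
$$G_k=\max\{p-k,(r-k)L\}. \tag{A.3}$$
Hence $g^{(s)}\in\mathcal P$.

**Lemma 2** *Let $q\ge1$, and take $s,\gamma,d$ as in (4). The minimum of $\Psi$ on $\mathcal P$ is $\gamma$. The minimizers form a bounded polytope $\mathcal F$ of dimension $d$ that contains $g^{(s)}$. Every $g\in\mathcal F$ has $g_{10}=\dots=g_{r0}$ and $g_{ip}=0$ for all $i$.*

*Proof.* For $g\in\mathcal P$, write $G_0=rL$, $L=1+u$ and $H_j=\sum_{i\le j}g_{i0}$. The constraints give $G_k\ge p-k$, so $u\ge q/r$. They also give $g_{i0}\le g_{i+1,0}$ and $g_{i0}\le g_{i+k,k}$. Hence $H_j\le jL$ and $H_j\le G_{r-j}$. Therefore
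$$\begin{aligned}\Psi(g)&=\nu rL+\sum_{j=1}^{r-1}(G_{r-j}-H_j)+\sum_{k=r}^pG_k\\&\ge\nu r(1+u)+\sum_{j=1}^{r-1}(q-ju)_++\frac{q(q+1)}2=:\psi(u).\end{aligned} \tag{A.4}$$

For $1\le j\le r$, the slope of $\psi$ on $(q/j,q/(j-1))$ is $\nu r-j(j-1)/2$, where $q/0=\infty$. So $\psi$ is minimized on $[q/r,\infty)$ only at $u=q/s$, unless $s(s-1)=2\nu r$. In that case $s\ge2$, and the minimizers form the interval $[q/s,q/(s-1)]$. Direct substitution gives $\Psi(g^{(s)})=\psi(q/s)=\gamma$.

Now let $g$ be a minimizer. Then $u\le q$, and equality holds in each term of (A.4). If $r\ge2$, the term $j=1$ reads $G_{r-1}-H_1=q+1-L$. This forces $H_1=L$, so all $g_{i0}$ equal $L$. The same conclusion is trivial if $r=1$. Equality in the remaining terms gives (A.3).

These facts determine all entries outside the band:

- For $k<i$, we have $L=g_{i-k,0}\le g_{ik}\le g_{i0}=L$.
- For $k\ge i+q$, we have $g_{ik}\le g_{i+p-k,p}=0$.
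- For $i\le m$, the identity $G_i=(r-i)L$ forces $g_{ii}=0$, and hence $g_{ik}=0$ for all $k\ge i$.

The $sq$ band entries occupy $q+s-1$ columns, whose sums are prescribed by (A.3). For fixed $u$, this leaves $(s-1)(q-1)$ degrees of freedom. There is one more if $u$ can vary. Thus $\mathcal F$ is bounded and $\dim\mathcal F\le d$.

Conversely, take an array of this form with a minimizing $u$. It satisfies the last constraint of (A.1), and also the constraints that involve only entries outside the band. All other constraints are strict at $g^{(s)}$. Every such array sufficiently close to $g^{(s)}$ is therefore feasible and has $\Psi=\gamma$. So $\dim\mathcal F=d$. □

**Lemma 3** *Let $q\ge1$, and let $A$ have $r$ i.i.d. rows satisfying (T). For $t\ge e$,*
$$P\{\Delta(A)\ge t\}\lesssim t^{-\gamma}(\log t)^d.$$

*Proof.* Put $\tau=\log t$. For the $i$th row $x_i$, let $\ell_i$ be the least integer with $e^{2\ell_i}\ge r(1+\|x_i\|^2)$. At the cost of a factor $r!$, restrict to $\ell_1\le\dots\le\ell_r$. Define
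$$R=\operatorname{diag}(e^{\ell_i}),\qquad\tilde A=R^{-1}A,\qquad B_k=R^{-2}+\tilde A_{[k]}\tilde A_{[k]}^{\rm T}.$$
Write the eigenvalues of $B_k$, in decreasing order, as $e^{-2g_{ik}}$. Then $g_{i0}=\ell_i$. Also $g_{ik}\ge0$, because $\operatorname{tr}B_p\le1$. Eigenvalues interlace under a rank-one update, and $G_{k-1}-G_k=\log\rho_k$. Hence $\Delta(A)\ge t$ implies $g\in\tau\mathcal P$.

Fix the integer parts of all the $g_{ik}$, which confines $g$ to a unit cube and fixes $R$. On this event, (T) and the Jacobian $e^{pG_0}$ show that the density of $\tilde A$ is at most $Ke^{-\nu G_0}$. We next bound the volume of the event.

Given the first $k-1$ columns, let $z$ be the coordinate vector of column $k$ in an ordered orthonormal eigenbasis of $B_{k-1}$. In this basis, the leading minor of $B_k$ of order $i$ is at least $z_i^2\prod_{l<i}e^{-2g_{l,k-1}}$. It is at most the product of the $i$ largest eigenvalues of $B_k$. Thus
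$$|z_i|\le\exp\Big(\sum_{l<i}g_{l,k-1}-\sum_{l\le i}g_{lk}\Big).$$
Evaluating $g$ at any point of the cube changes these bounds only by constants. Column $k$ is therefore confined to a set of volume at most
$$K\exp\Big\{\sum_l(r-l)(g_{l,k-1}-g_{lk})-G_k\Big\}.$$
Multiply over $k$ by Fubini's theorem, and use $g_{lp}\ge0$. The probability of the cube is at most $Ke^{-\Psi(g)}$.

We now use the bound of Hoffman (1952): the distance from $v$ to a nonempty polyhedron $\{v':Mv'\le c\}$ is at most a constant, depending only on $M$, times $\|(Mv-c)_+\|$. Applied to $\mathcal F$ and rescaled, it gives
$$\operatorname{dist}(g,\tau\mathcal F)\lesssim\Psi(g)-\gamma\tau,\qquad g\in\tau\mathcal P.$$
By Lemma 2, at most $K\tau^d(1+j)^{r(p+1)}$ cubes meet $\{g\in\tau\mathcal P:j\le\Psi(g)-\gamma\tau<j+1\}$. Each has probability at most $Ke^{-\gamma\tau-j}$. Summing over integers $j\ge0$ proves the lemma. □

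For $g\in\mathcal P$ with $g_{i0}=L$ and $g_{ip}=0$ for all $i$, define
$$\delta_{ik}=\sum_{l\le i}(L-g_{lk}),\qquad\zeta_{ik}=\delta_{ik}-\delta_{i-1,k-1},\qquad\omega_i=\sum_{k=1}^p\zeta_{ik}.$$
Then
$$\zeta_{ik}-\zeta_{i+1,k}=g_{i+1,k}-g_{i,k-1}\ge0. \tag{A.5}$$
Telescoping along diagonals gives
$$\sum_i\omega_i=\sum_{k=1}^p\delta_{rk}+\sum_{i<r}\delta_{ip}=prL-\sum_{k=1}^pG_k+\frac{r(r-1)}2L. \tag{A.6}$$

**Lemma 4** *For each such $g$ and each $t\ge e$, there is a measurable set $E(g,t)$ of $r\times p$ matrices with the following properties. All constants depend only on $r$ and $p$.*

1. *Every $A\in E(g,t)$ has $\Delta(A)\gtrsim t$, and all its rows have norm $\asymp t^L$.*
2. *The volume of $E(g,t)$ is $\asymp t^{\omega_1+\dots+\omega_r}$. If any $j<r$ rows are fixed, the section in the remaining rows has volume $\lesssim t^{\omega_{j+1}+\dots+\omega_r}$.*
3. *There is a constant $K_0$ such that $E(g,t)\cap E(g',t)=\emptyset$ whenever $\|g-g'\|\ge K_0/\log t$.*

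*Proof.* Fix a small $\eta>0$, to be chosen below. We build a matrix $V$ column by column. Factor
$$I+V_{[k]}V_{[k]}^{\rm T}=N_k\Lambda_kN_k^{\rm T},$$
with $N_k$ unit lower triangular and $\Lambda_k$ diagonal. Allow column $k$ to be any vector $N_{k-1}z$ with
$$\eta^it^{\zeta_{ik}}\le z_i\le2\eta^it^{\zeta_{ik}},\qquad i=1,\dots,r. \tag{A.7}$$

Let $M_{ik}$ be the leading minor of $I+V_{[k]}V_{[k]}^{\rm T}$ of order $i$. Write $\Lambda_{k-1}=\operatorname{diag}(\mu_i)$, so that $\mu_i=M_{i,k-1}/M_{i-1,k-1}$. Then
$$M_{ik}=M_{i,k-1}T_i,\qquad T_i=1+\sum_{l\le i}z_l^2/\mu_l.$$
We claim that $M_{ik}\asymp t^{2\delta_{ik}}$. This holds for $k=0$. If it holds for $k-1$, then $z_l^2/\mu_l\asymp t^{2(\delta_{lk}-\delta_{l,k-1})}$. By (A.1), these exponents are nonnegative and nondecreasing in $l$. So $T_i\asymp t^{2(\delta_{ik}-\delta_{i,k-1})}$, which proves the claim.

It follows that $\rho_k(V)\asymp t^{G_{k-1}-G_k}\ge t$. The claim also shows that $V$ determines every $\delta_{ik}$, and hence $L=\delta_{1p}$ and $g$, to within $O(1/\log t)$.

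Gaussian elimination shows that the unit lower triangular factor of $\Lambda_{k-1}+zz^{\rm T}$ has entry $z_jz_i/(\mu_iT_i)$ at position $(j,i)$, for $j>i$. Since $\mu_iT_i\ge z_i^2$, this entry is at most $z_j/z_i$, which is at most $2\eta$ by (A.5). Each $N_k$ is a product of at most $p$ such factors. Thus $\|N_k-I\|\le K\eta$, with $K$ independent of $\eta$.

Choose an orthogonal matrix $O$ such that, for every $j$, all $j\times j$ minors of its first $j$ columns are nonzero. The orthogonal factor in the QR decomposition of a Cauchy matrix has this property. Take $\eta$ so small that the same minors of every $ON_k$ are bounded away from zero. Let $E(g,t)$ consist of all matrices $OV$.

Rotation preserves $\Delta$ and volume. This gives the bound on $\Delta$ and part 3. It also gives the total volume, by (A.7), Fubini's theorem and $\det N_k=1$.

All entries of $OV$ are $O(t^L)$, since $\zeta_{ik}\le\zeta_{1k}\le L$. In the last column, $z_1\asymp t^L$, and that column divided by $z_1$ is within $K\eta$ of the first column of $O$. For small $\eta$, all its entries therefore have absolute value $\asymp t^L$. This proves part 1.

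Finally, fix $j$ rows and the first $k-1$ columns. The $j$ prescribed entries of $ON_{k-1}z$ determine $z_1,\dots,z_j$ as affine functions of $z_{j+1},\dots,z_r$, with bounded linear part. The free entries of column $k$ thus range over a set of volume $\lesssim\prod_{i>j}t^{\zeta_{ik}}$. Fubini's theorem gives the bound on sections. □

*Proof of Theorem 4.* By Theorem 1, it suffices to prove the two bounds on $\Delta_n$. For the lower bounds, split the pool into $r$ groups of $n'=\lfloor n/r\rfloor$ rows, and take the $i$th row of the subdata from group $i$.

*Condition (N).* Hadamard's inequality gives
$$\Delta(X_\Gamma)^{2p}\le\det(I+X_\Gamma X_\Gamma^{\rm T})\le\big(1+\max_{i\le n}\|x_i\|^2\big)^r. \tag{A.8}$$
Since $\max_i\|x_i\|^2=O_P(\log n)$, we obtain $\Delta_n=O_P(t_n)$.

For the lower bound, use the array $g^{(r)}$ from (A.2), which has $L=p/r$. Pick any $A\in E(g^{(r)},\epsilon t_n)$. Its rows have norm $\lesssim\epsilon^{p/r}(\log n)^{1/2}$. For a small fixed $\epsilon$ and large $n$, the unit ball around each row has probability at least $n^{-1/2}$. With probability tending to one, the pool therefore contains subdata with $\|X_\Gamma-A\|\le\sqrt r$. By (2),
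$$\Delta(X_\Gamma)\ge\Delta(A)/(1+\sqrt r)\gtrsim t_n.$$

*Condition (T) with $q=0$.* Here $t_n=n^{1/\nu}$, and (A.8) gives the upper bound. Put $t=\epsilon t_n$. The ball of radius $t/(2\sqrt p)$ around each row of $tI_p$ has probability $\gtrsim t^{-\nu}$. So, with probability at least $1-p\exp(-c\epsilon^{-\nu})$ for large $n$, some $X_\Gamma$ has smallest singular value at least $t/2$. Then $\Delta(X_\Gamma)\ge t/2$ by (2). Letting $\epsilon\to0$ gives the lower bound.

*Condition (T) with $q\ge1$.* Lemma 3 and a union bound give
$$\limsup_nP(\Delta_n\ge Mt_n)\lesssim M^{-\gamma},$$
which is the upper bound.

For the lower bound, fix a small neighborhood $U$ of $g^{(s)}$ in $\mathcal F$. If $r\ge2$, the difference $g^{(s)}_{rr}-g^{(s)}_{r-1,r-1}$ equals $1/s$ for $s\ge2$ and $q$ for $s=1$. We may thus assume that $g_{rr}-g_{r-1,r-1}\ge c_0>0$ on $U$.

Put $\tau=\log t$. By Lemma 2, $U$ contains $\asymp\tau^d$ points at mutual distance at least $K_0/\tau$. Let $E$ be the union of the corresponding sets $E(g,t)$, which are disjoint by Lemma 4.

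For each such $g$, put $\pi_i=t^{\omega_i-(p+\nu)L}$. By (A.6), $\prod_i\pi_i=t^{-\Psi(g)}=t^{-\gamma}$. On $E(g,t)$, the density of each row is $\asymp t^{-(p+\nu)L}$. For a matrix $A$ with i.i.d. rows, Lemma 4 therefore gives
$$P(A\in E)\asymp\tau^dt^{-\gamma}. \tag{A.9}$$

By (A.5), $\pi_1\ge\dots\ge\pi_r$. For $r\ge2$, it also gives $\pi_{r-1}/\pi_r\ge t^{c_0}$. Hence, for $0<j<r$, the average of the first $j$ values of $\log\pi_i$ exceeds the average of the others by at least $c_0\tau/(r-j)$. It follows that
$$\pi_{j+1}\cdots\pi_r\le t^{-\gamma(1-j/r)-c_0/r}.$$
The bound on sections in Lemma 4 now gives, uniformly over the values of any $j$ rows,
$$P(A\in E\mid\text{these }j\text{ rows})\lesssim\tau^dt^{-\gamma(1-j/r)-c_0/r}\lesssim P(A\in E)^{1-j/r}. \tag{A.10}$$

Let $Z$ count the choices of one row from each group that form a matrix in $E$, and let $\mu=(n')^rP(A\in E)$ be its mean. Choices that share no row are independent. There are $O((n')^{2r-j})$ ordered pairs of choices that share exactly $j$ rows. Using (A.10) for $j<r$ and the trivial bound for $j=r$, we get
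$$\operatorname{var}(Z)\lesssim\sum_{j=1}^r\mu^{2-j/r}.$$
Chebyshev's inequality yields $P(Z=0)\lesssim\mu^{-1/r}$ when $\mu\ge1$.

Take $t=\epsilon t_n$. By (A.9), $\mu\gtrsim\epsilon^{-\gamma}$ for large $n$. If $Z>0$, then $\Delta_n\ge c\epsilon t_n$ by Lemma 4. Therefore
$$\limsup_nP(\Delta_n<c\epsilon t_n)\lesssim\epsilon^{\gamma/r},$$
with constants independent of $\epsilon$. Letting $\epsilon\to0$ completes the proof. □
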